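# Adaptive overfitting is linear: a central limit theorem for reused test sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** After $k$ accuracy queries to a test set of $n$ examples, the accuracy of an $m$-class classifier can be inflated by $\tilde\Theta(\sqrt{k/(mn)})$ when $k\le n/m$ (Acharya and Suresh, 2019). This worst case does not say which sequences of models overfit. We determine the joint law of the errors, up to a vanishing total variation distance, for every distribution and every adaptive analyst. The only requirement is that each score carries Gaussian noise of $\tilde\Theta(k)$ examples. Each error is then a linear regression on the earlier errors plus a fresh Gaussian. We also give confidence intervals, valid under arbitrary adaptivity, that are computed from the covariances of the submitted models on the reused test set. Noise of $\tilde\Theta(\sqrt k)$ examples is necessary and sufficient for a query uncorrelated with its predecessors to generalize like a fresh one, up to $\tilde O(k/n)$. With exact scores, assuming that learning with errors is hard, nearly worst-case overfitting can be hidden from every efficient auditor.

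## 1 Introduction

A benchmark publishes the test accuracy of each submitted model, and later models are built with those numbers in view. The test set is then no longer independent of the models it evaluates (Dwork et al., 2015). The largest possible damage is well understood. For uniformly random labels, Feldman, Frostig, and Hardt (2019) bounded the bias by $\tilde O(\sqrt{k/(mn)}+k/n)$, and Acharya and Suresh (2019) gave efficient attacks that match this bound.

Other analysts do far less damage. The attack of Feldman et al. (2019) uses random classifiers, and its guarantee is only of order $\sqrt{k/(m^2n)}$. Replication studies of real benchmarks find almost no adaptive overfitting (Recht et al., 2019). The owner of a benchmark sees the submissions but not the reasoning behind them, and cannot tell from a worst-case bound which situation applies. We therefore ask:

*Which property of the submitted models determines how much they overfit, and can it be checked without new data?*

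### 1.1 Prior and new results

We study the ordinary holdout, with Gaussian noise of standard deviation $\sigma$ added to each *count* of correct predictions. We are mainly interested in $\sigma\ll\sqrt n$. Such noise is far below the sampling error and does not prevent overfitting. We show that it forces overfitting to act through the covariances between the queries.

| Noise | Previous work | Our results |
|---|---|---|
| $\sigma\gg k\log^2 n$ | Gaussian approximation for non-adaptive queries | Gaussian approximation for every analyst (Theorem 4); computable intervals (Theorem 5) |
| $\sigma\gtrsim\sqrt{k\log n}$ | bias $\tilde O\big(\mathrm{sd}(g)\sqrt{k/n}+k/n\big)$ | bias $\tilde O\big(\Vert\Pi g\Vert_2\sqrt{k/n}+\mathrm{sd}(g)/\sqrt n+k/n\big)$ (Theorem 6) |
| $\sigma\le\sqrt{k/\log n}$ | | bias $\tilde\Omega(\sqrt{k/(mn)})$ with $\Pi g=0$ (Theorem 7) |
| $\sigma=0$ | bias $\tilde\Theta(\sqrt{k/(mn)})$ for $k\le n/m$ | the same bias, hidden from efficient auditors (Theorem 8) |

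*Table 1. Here $g$ is a final query and $\Pi g$ is its projection onto the centered earlier queries.*

**Gaussian approximation.** Wang, Lei, and Fienberg (2016), and in part Russo and Zou (2016), study adaptivity under the assumption that the statistics are jointly Gaussian. For non-adaptive queries, the Wasserstein bound of Zhai (2018) justifies this assumption with total variation error $O(k\log n/\sigma)$. Tian and Taylor (2018) prove a central limit theorem after a randomized selection step. Theorem 4 covers $k$ arbitrary adaptive rounds and loses only a factor $\log k$ against the non-adaptive bound. Its noise requirement is optimal up to logarithms.

**Bounds on the bias.** Differential privacy bounds the bias by $\tilde O(\sqrt k/\sigma+1/\sqrt n)$ (Bassily et al., 2016). This improves on the description length bound only when $\sigma\gg\sqrt n$. Mania et al. (2019) exploit similarity between models, but their adaptive bound needs a cover of all the queries that the analyst might have asked. Rogers et al. (2020) check proposed intervals against a protected part of the data. Theorem 5 uses only the submitted queries and the reused sample, and the models need not be similar.

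Gribelyuk et al. (2026) recently gave a mechanism with error $\tilde O(1/\sqrt n+\sqrt k/n)$ on all adaptive queries. It reports averages under learned sample weights, and it has the better worst-case guarantee for an owner who is free to publish such numbers. Our results describe what happens when the published number is the test accuracy itself, up to negligible noise.

**Organization.** Section 2 defines the model. Section 3 reduces the upper bounds to one lemma about the posterior of a test example, and Section 4 explains the ideas. Sections 5 and 6 treat noise of order $k$ and $\sqrt k$, and Section 7 treats exact scores. The two longer proofs are in the appendices.

## 2 Problem formulation

Let $Z_1,\dots,Z_n$ be independent samples from a distribution $P$, with empirical distribution $P_n$. We write $Pq$ for the mean of a function $q$ under $P$. A *query* is a function with values in $[0,1]$. The accuracy query of a classifier $f:\mathcal X\to[m]$ is $q_f(x,y)=\mathbb I\{f(x)=y\}$.

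In round $t\le k$ the analyst submits $q_t$ and receives
$$a_t=P_nq_t+\sigma\xi_t/n,$$
where the $\xi_t$ are independent standard Gaussians. The *error* is $e_t=a_t-Pq_t$. The analyst may know $P$ and has unlimited computing power. It sees the sample, including the features, only through the answers. In the upper bounds we condition on its coins, so that it is deterministic.

Define
$$F=(q_t-Pq_t)_{t\le k},\qquad \Sigma=P(FF^\top),\qquad \lambda=\sigma^2/n,\qquad \Sigma+\lambda I=LL^\top,$$
where $L$ is lower triangular with positive diagonal. These objects are random, and row $t$ of $L$ is determined by the first $t-1$ answers. Put $W=\sqrt n\,L^{-1}e$, so that
$$e_t=\frac1{\sqrt n}\sum_{s<t}L_{ts}W_s+\frac{L_{tt}}{\sqrt n}W_t. \tag{1}$$
The sum is the least squares prediction of $e_t$ from the earlier errors, computed as if the queries had been fixed in advance. The variable $W_t$ is the standardized residual. In the *Gaussian experiment*, the same analyst is answered according to (1) with independent standard Gaussian $W_t$.

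**Conventions.** We assume $n\ge2$ and $k,\sigma\le n$. For $\delta\in(0,1/2]$, let $\Lambda=\ln(n/\delta)$ and $\eta=(\delta/n)^{10}$. The letters $C,c$ denote positive absolute constants that may change between occurrences. A constant $C$ in a hypothesis is sufficiently large. It suffices to prove failure probability $C\delta$, since $\delta$ can be rescaled.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the norm of $L^r(P)$. The vector $\tilde F=L^{-1}F$ satisfies $P(\tilde F\tilde F^\top)\preceq I$, and therefore
$$\sum_t\big(P(\tilde F_tu)\big)^2\le\|u\|_2^2\qquad\text{for all }u\in L^2(P). \tag{2}$$

## 3 Reduction to a linear posterior

We condition on the transcript, following Jung et al. (2020) and Shenfeld and Ligett (2023). Let
$$Y=ne=\sum_{i\le n}F(Z_i)+\sigma\xi,$$
and let $\gamma_\sigma$ be the density of $N(0,\sigma^2I_k)$. For fixed $F$, let $\pi_j$ be the density of $\sum_{i\le j}F(Z_i)+\sigma\xi$. Such densities, and their derivatives, are always formed with the realized $F$ held fixed.

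**Lemma 1.** *Let $\sigma\ge1$, and let $F_y$ be the value of $F$ on the transcript $Y=y$.*

*(a) The density of $Y$ at $y$, and the conditional law of the sample and the noise given $Y=y$, are the same as for the non-adaptive queries $F_y$.*

*(b) Except with probability $2\eta^2$, we have $\gamma_\sigma(0)/\pi_n(Y)\le e^{Ck\Lambda}$. This ratio bounds the posterior density of the sample with respect to $P^n$.*

*Proof.* By the chain rule, the density of $Y$ given the sample is $\gamma_\sigma(y-\sum_iF_y(Z_i))$. This proves (a) and the last sentence of (b).

Except with probability $\eta^2$, every $|Y_t|$ is at most $n+C\sigma\sqrt\Lambda$. This cube has volume at most $\sigma^ke^{C'k\Lambda}$, and $\gamma_\sigma(0)\le\sigma^{-k}$. So for large $C$, the part of the cube where the density of $Y$ is below $e^{-Ck\Lambda}\gamma_\sigma(0)$ has probability at most $\eta^2$. ∎

The same proof applies to a smaller sample with the same $\Lambda$. Part (a) also holds jointly for the summands when the noise is split into independent Gaussians.

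Let $h$ be the posterior density of $Z_1$ with respect to $P$. Define
$$\theta=\mathbb E[\xi\mid Y]/\sigma=-\nabla\ln\pi_n(Y),\qquad U=h-1-\theta\cdot F.$$
Our main lemma says that the posterior is nearly linear in the queries.

**Lemma 2 (Appendix A).** *Let $\sigma\ge C\sqrt{k\Lambda}$. There is a function $R\ge0$ of the transcript, with $\mathbb ER^2\le C\eta$, such that*
$$\|U\|_1\le \frac{Ck\Lambda}{n}+R,\qquad \|U\|_2\le \frac{Ck\Lambda}{\sigma\sqrt n}+R,\qquad \|\theta\cdot F\|_2\le C\sqrt{\frac{k\Lambda}{n}}+R .$$

Taking the posterior expectation in the definition of $Y$ gives $Y=nP(Fh)+\sigma^2\theta$. Equivalently,
$$e=(\Sigma+\lambda I)\theta+P(FU). \tag{3}$$
Let $\theta^t$ and $U_t$ denote these objects for the first $t$ rounds. Multiply (3), for these rounds, by $\sqrt nL^{-1}$ and take the last coordinate. This gives
$$W_t=S_t+\sqrt n\,P(\tilde F_tU_t),\qquad S_t=\sqrt n\,L_{tt}\theta^t_t. \tag{4}$$

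The *score* of a variable $X$ with density $\varrho$ is $-(\ln\varrho)'(X)$. The first $t$ queries do not depend on $Y_t$, so $\theta_t^t$ is the score of $Y_t$ given the past. Hence $S_t$ is the score of $W_t$ given the past. A standard Gaussian equals its own score, and (4) says that $W_t$ nearly does.

**Lemma 3.** *Let $X$ have a smooth positive density vanishing at infinity, and an integrable score $S$. Suppose $|X-S|\le d+R$, where $d$ is a constant and $R\ge0$. Then for $x\ge0$,*
$$\Pr(|X|>d+x)\le2e^{-x^2/2}+2x\,\mathbb ER.$$

*Proof.* Let $T(w)=\Pr(X>w)$. Then
$$-T'(w)=\mathbb E[S\,\mathbb I\{X>w\}]\ge(w-d)T(w)-\mathbb ER.$$
So the derivative of $e^{u^2/2}T(d+u)$ is at most $e^{u^2/2}\mathbb ER$. Integrate over $[0,x]$, and repeat for $-X$. ∎

## 4 Overview of the proofs

Replacing one test example shifts $Y$ by a vector $d$ with $|d|\le\sqrt k$. The posterior $h$ is a finite difference of a density in direction $d$, while $\theta\cdot F$ is the corresponding derivative. Once the noise exceeds $|d|\sqrt\Lambda$, Newton's series expresses the gap between the two as a *second* difference times a bounded factor, up to a negligible remainder.

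The density is a convolution, so we can apply one difference to each half of the sample. Each half reveals only $O(k\Lambda)$ bits in total. For a typical example, a difference therefore changes its density by a relative amount $O(\sqrt{k\Lambda/n})$. The product of the two factors is the $k\Lambda/n$ of Lemma 2. Moving a derivative onto one summand is a classical device for Fisher information (Stam, 1959). Here it is applied one transcript at a time, so adaptivity does not interfere with it.

With less noise, Newton's series is no longer accurate. The analyst can then learn a sum modulo an integer, and modular sums can carry information about a function uncorrelated with every query. Theorem 7 exploits this by secret sharing, and Theorem 8 by encryption.

## 5 Noise of order $k$

### 5.1 The central limit theorem

**Theorem 4.** *For every $P$, every analyst, and every $\sigma>0$,*
$$d_{\rm TV}\big(W,N(0,I_k)\big)\le \frac{C\,k\,\ln n\,\ln(2k)}{\sigma}.$$
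*The same bound holds between the real transcript and that of the Gaussian experiment.*

*Proof.* Take $\delta=1/2$. We may assume that Lemma 2 applies, since otherwise the bound exceeds one.

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that a variable $X$ with score $S$ satisfies $\mathrm{KL}(X\,\|\,N(0,1))\le\frac12\mathbb E(X-S)^2$. By the chain rule and (4),
$$\mathrm{KL}\big(W\,\|\,N(0,I_k)\big)\le\frac n2\,\mathbb E\sum_t\big(P(\tilde F_tU_t)\big)^2 .$$

The sequence $U_t$ is a martingale in $L^2(P)$ with $U_0=0$. Indeed, posterior densities form a martingale. So does
$$\theta^t\cdot F_{\le t}(z)=\mathbb E\Big[\sum_{s\le t}\xi_sF_s(z)/\sigma\;\Big|\;Y_{\le t}\Big],$$
because $\xi_{t+1}$ is independent of $Y_{\le t}$, which determines $F_{t+1}$.

We use the dyadic argument of Rademacher and Menshov. For a dyadic interval $I\subseteq[k]$, let $U_I$ be the increment of the martingale over $I$. There are at most $\ell=\log_2(2k)$ interval lengths, and each $U_t$ is a sum of at most $\ell$ distinct increments $U_I$. By Cauchy–Schwarz and (2),
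$$\sum_t\big(P(\tilde F_tU_t)\big)^2\le\ell\sum_I\sum_t\big(P(\tilde F_tU_I)\big)^2\le\ell\sum_I\|U_I\|_2^2 .$$
Increments over disjoint intervals are orthogonal, so the expectation of the right side is at most $\ell^2\,\mathbb E\|U_k\|_2^2$.

By Lemma 2, the divergence is at most $C\ell^2(k^2\Lambda^2/\sigma^2+n\eta)$. The first term dominates because $\sigma\le n$. Pinsker's inequality gives the bound. Finally, the transcript is the same function of $W$ in both experiments. ∎

Thus an analyst can exploit the answers only through its choice of covariances. If $\Sigma$ does not depend on the answers, the errors have nearly the law $N(0,(\Sigma+\lambda I)/n)$, however the queries themselves were chosen.

**The noise level is optimal up to logarithms.** Let $H$ be a $k\times k$ Hadamard matrix, and suppose $\nu=\sigma^2/k\ge1$. Take $k$ atoms of mass $\nu/n$. Let $q_t$ equal $(1+H_{tj})/2$ on atom $j$ and $1/2$ elsewhere.

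As $n\to\infty$, the coordinates of $2H^\top Y/(k\sqrt{5\nu})$ converge to independent copies of $(\mathrm{Poi}(\nu)-\nu+2\sqrt\nu\,\xi_1)/\sqrt{5\nu}$. These have third moment $(125\nu)^{-1/2}$ and bounded sixth moment. In the Gaussian experiment the limits are independent standard Gaussians. Chebyshev's inequality for the sum of cubes shows that the distance is at least $1-C\sigma^2/k^2-o(1)$.

### 5.2 A computable confidence interval

Let $\hat\Sigma$ be the covariance matrix of the queries under $P_n$, and let $\hat L$ be the Cholesky factor of $\hat\Sigma+\lambda I$. For accuracy queries, $\hat L$ is computed in time $O(nk^2)$ from the table recording which model is correct on which example. It is not shown to the analyst during the interaction. Put
$$\Gamma_t=\sum_{s\le t}|L_{ts}|,\qquad\hat\Gamma_t=\sum_{s\le t}|\hat L_{ts}|.$$

**Theorem 5 (Appendix B).** *Let $\sigma\ge Ck\sqrt\Lambda$. For every $P$ and every analyst, with probability at least $1-\delta$,*
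$$|a_t-Pq_t|\le C\min\{\Gamma_t,\hat\Gamma_t\}\sqrt{\Lambda/n}\qquad\text{for all }t\le k.$$
*If the queries are non-adaptive, then also $\hat\Gamma_t\le C\Gamma_t$ for all $t$, with probability at least $1-\delta$.*

In the following examples, $\sigma=Ck\sqrt\Lambda$.

**The worst case.** Row $t$ of $\hat L$ has squared length $\hat\Sigma_{tt}+\lambda$, and $\hat L_{tt}^2\ge\lambda$. Hence $\hat\Gamma_t\le\sqrt\lambda+(k\hat\Sigma_{tt})^{1/2}$. At test accuracy $O(1/m)$, the width is always $\tilde O(\sqrt{k/(mn)}+k/n)$.

**Exchangeable models.** Suppose the queries have a common variance $v$ and a common nonnegative covariance. Gaussian elimination gives $0\le L_{ts}\le\sqrt{v+\lambda}/(s-1)$ for $1<s<t$. So $\Gamma_t\le(3+\ln t)\sqrt{v+\lambda}$, and the error is $\tilde O(\sqrt{v/n}+k/n)$.

**Block attacks attain the bound.** Consider a weighted version of the attack of Acharya and Suresh (2019). Let $y=\pm1$ be uniform and independent of $x$, and take disjoint blocks $B_s$ of masses $p_s\ge C\sigma^2/n$. Submit $q_s=(1+y\,\mathbb I_{B_s}(x))/2$ for $s<k$, and then
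$$q_k=\tfrac12\Big(1+y\sum_{s<k}\mathrm{sign}(e_s)\,\mathbb I_{B_s}(x)\Big).$$
Here $\Gamma_k\le C\sum_s\sqrt{p_s}$, while $\mathbb Ee_k\ge\sum_s(c\sqrt{p_s/n}-\sigma/n)\ge c\,\Gamma_k/\sqrt n$.

**Random classifiers gain another factor of $m$.** Let $x$ be uniform on $[m]^{k-1}$, with an independent uniform label, and let the $s$th classifier predict $x_s$. These queries are uncorrelated and have variance $\Theta(1/m)$. Suppose $k\ge m\ln m$. For any last classifier and any signs $\varepsilon_s$, Bernstein's inequality gives
$$\sum_{s<k}\varepsilon_s\Sigma_{ks}\le\frac1m\mathbb E_x\max_{j\in[m]}\sum_{s<k}\varepsilon_s\Big(\mathbb I\{x_s=j\}-\frac1m\Big)\le\frac Cm\sqrt{\frac{k\ln m}{m}} .$$
Hence $\Gamma_k\le\sqrt\lambda+C\sqrt{k\ln m}/m$, and the error is $\tilde O(\sqrt{k/(m^2n)}+k/n)$. So the single quantity $\Gamma_k$ accounts for the different dependence on $m$ in the two known attacks.

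## 6 Noise of order $\sqrt k$

### 6.1 Only the correlated part of a query overfits

Let $\Pi$ be the orthogonal projection in $L^2(P)$ onto the span of $F_1,\dots,F_k$.

**Theorem 6.** *Let $\sigma\ge C\sqrt{k\Lambda}$. Suppose the analyst outputs a function $g$ with values in $[-1,1]$ after $k$ rounds. With probability at least $1-\delta$,*
$$|P_ng-Pg|\le C\left(\|\Pi g\|_2\sqrt{\frac{k\Lambda}n}+\sqrt{\frac{\mathrm{Var}_P(g)\,\Lambda}n}+\frac{k\Lambda}n\right).$$

*Proof.* By rescaling, assume that $g$ takes values in $[0,1]$. An analyst can add noise to its own answers, so we may assume $\sigma=C\sqrt{k\Lambda}$.

Submit $g$ as query $k+1$, and apply Section 3 to all $k+1$ rounds. Write $g-Pg=\Pi g+g^\perp$ and $v^2=n\|g^\perp\|_2^2+\sigma^2$. Since $P(g^\perp\,\theta\cdot F)=\theta_{k+1}\|g^\perp\|_2^2$, the last coordinate of (3) gives
$$|Y_{k+1}-v^2\theta_{k+1}|\le n\|\Pi g\|_2\|\theta\cdot F\|_2+n\|U\|_1\le d+2nR,$$
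where $d=C\|\Pi g\|_2\sqrt{nk\Lambda}+Ck\Lambda$.

Given the first $k$ answers, $d$ and $v\ge1$ are constants, and $Y_{k+1}/v$ has score $v\theta_{k+1}$. Apply Lemma 3 conditionally and take expectations. We get $|Y_{k+1}|\le d+Cv\sqrt\Lambda$ except with probability $C\delta$.

Removing the last noise term changes this by at most $C\sigma\sqrt\Lambda\le Ck\Lambda$, except with probability $\delta$. Dividing by $n$ proves the theorem. ∎

### 6.2 An attack below the threshold

The noise level in Theorem 6 is optimal up to a factor $\ln n$.

**Theorem 7.** *Let $m\ge2$, $C\ln n\le k\le n/m$, and $\sigma\le\sqrt{k/\ln n}$. There are a distribution with uniform labels independent of the features, and an efficient analyst making at most $k$ non-adaptive accuracy queries, with the following property. The analyst outputs two classifiers $f,f'$ such that $g=q_f-q_{f'}$ always has $Pg=0$, $\mathrm{Var}_P(g)=2/m$, and $\Pi g=0$, and yet*
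$$\mathbb E[P_nq_f]-\frac1m=\frac12\mathbb E[P_ng]\ge c\sqrt{\frac k{mn\ln n}}.$$

For such a $g$, the conclusion of Theorem 6 would be $\tilde O(1/\sqrt{mn}+k/n)$.

**The distribution.** Let $J$ be the largest power of two with $4J(\lceil\log_2n\rceil+4)\le k$. Put $\nu=2n/(mJ)$, and choose $Q=2^\ell\in[8\sqrt\nu,16\sqrt\nu)$. A feature is a uniform triple $x=(j,A,u)\in[J]\times\{0,\dots,Q-1\}\times\{\pm1\}$. We call $j$ its block, and set $B=(A-u)\bmod Q$.

Let $w(1)=1$, $w(2)=-1$, and $w(y)=0$ for other labels. For $v:\mathcal X\to\{\pm1\}$, let $f_v$ predict 1 where $v=1$ and 2 elsewhere. Its accuracy query is $(|w(y)|+v(x)w(y))/2$. Querying $f_v$ and $f_{-v}$ therefore measures $\sum_iv(x_i)w(y_i)$ with noise variance $2\sigma^2$.

> **Algorithm $\mathcal A^{\rm share}$**
>
> **Queries.** Let $H$ be a $J\times J$ Hadamard matrix. For each row $r$ and each binary digit $\beta$ of $A$ or of $B$, measure $v(x)=H_{rj}(2\beta(x)-1)$.
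>
> **Predict.**
> 1. Invert $H$ and combine the digits to get an estimate $T_j$ of $\sum(A-B)w$ over the test examples in block $j$.
> 2. Draw a sign $s_j$ with mean $\sin(2\pi T_j/Q)$.
> 3. With $v^*(x)=s_ju$, output $f=f_{v^*}$ and $f'=f_{-v^*}$.

*Proof of Theorem 7.* There are $4J\ell\le k$ queries. Each is a function of $(j,A,y)$ or of $(j,B,y)$, and $u$ is independent of each of these triples. So $g=s_juw$ has mean zero and is orthogonal to every query. Its variance is $2/m$.

Inverting $H$ gives each block sum of $(2\beta-1)w$ with noise variance $2\sigma^2/J$. Give digit $i$ the weight $2^{i-1}$, and subtract the result for $B$ from that for $A$. Then $T_j\equiv D_j+N_j\pmod Q$, where $D_j$ is the sum of $uw$ over the test examples in block $j$. The noise $N_j$ is a centered Gaussian, independent of the sample, with variance at most $\sigma^2Q^2/J\le CQ^2$.

Let $\omega=2\pi/Q$. We have $\mathbb E\cos(\omega D_j)=(1-\frac\nu n(1-\cos\omega))^n$. Differentiating in $\omega$ gives
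$$\mathbb E[D_j\sin(\omega D_j)]\ge\nu\sin\omega\,(1-\nu\omega^2/2)\ge c\sqrt\nu .$$
The noise multiplies this by $e^{-\omega^2\mathrm{Var}(N_j)/2}\ge c$, so $\mathbb E[s_jD_j]\ge c\sqrt\nu$. Summing over blocks gives $\mathbb E[P_ng]\ge cJ\sqrt\nu/n\ge c\sqrt{J/(mn)}$. ∎

## 7 Overfitting with exact scores

An auditor might detect the last attack by examining more than covariances. With exact scores, no efficient examination suffices. The result is in the spirit of the undetectable backdoors of Goldwasser et al. (2022).

We use the learning with errors (LWE) assumption (Regev, 2009) in the following form. There is an efficiently sampleable distribution $\chi$ on the integers in $[-d,d]$, a truncated discrete Gaussian, with this property. For every power of two $Q\le\mathrm{poly}(d)$, polynomially many samples $(\alpha,\langle\alpha,s\rangle+\varepsilon)$ are computationally indistinguishable from uniform. Here $s$ and each $\alpha$ are uniform in $\mathbb Z_Q^d$, and each $\varepsilon$ is drawn from $\chi$.

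The *auditor's view* consists of the labeled test set and the full table of every submitted classifier.

**Theorem 8.** *Assume LWE. Let $\sigma=0$, $m\ge2$, and $n^{\Omega(1)}\le k\le n/m$. There are two efficient experiments with $k$ submissions, on a feature space of polynomial size, whose views no polynomial-time algorithm distinguishes with advantage more than $o(1)$.*

1. *Honest. All submissions are fixed before the test set is drawn. They are a constant classifier, $k-2$ independent random classifiers with values in $\{1,2\}$, and a last classifier of true accuracy at least $1/m+c\sqrt{k/(mn\ln^3n)}$.*
2. *Cheating. The last classifier has true accuracy $1/m$.*

*Hence an efficient lower confidence bound that is valid with probability $1-\delta$, for all distributions and efficient analysts, exceeds $1/m$ for the last honest classifier with probability at most $\delta+o(1)$.*

*Proof.* Let $d=\lceil\sqrt k\rceil$ and $\Delta=4nd$, and let $Q$ be the least power of two above $4n\Delta$. Take $K=\lceil C\ln n\rceil$ and $J=\lfloor ck/\ln^2n\rfloor$, so that $(d+JK)\log_2Q\le k-2$ for large $n$. Features are uniform on $J$ blocks of $n^3$ points each. Keep $w$, $f_v$, and $\nu=2n/(mJ)$ from Section 6.2. Put $\omega=1/(6\sqrt{\nu\ln n})$ and $\rho=\tanh\omega$.

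*The honest experiment.* Draw a uniform sign function $v$, and let $P(y\mid x)=(1+\rho v(x)w(y))/m$. The first submission always predicts 2. The last is $f_v$, whose true accuracy $(1+\rho)/m$ is as claimed.

*The cheating experiment.* Labels are uniform and independent of the features. For each block, the analyst draws $K$ *candidates*. A candidate is a uniform sign function on that block and is zero elsewhere. Let $u(x)\in\{0,\pm1\}^{JK}$ list their values at $x$.

The analyst draws a uniform matrix $M\in\mathbb Z_Q^{JK\times d}$. For each $x$ it forms the packed ciphertext (Peikert, Vaikuntanathan, and Waters, 2008)
$$\mathrm{Enc}(x)=\big(\alpha_x,\;M\alpha_x+\varepsilon_x+\Delta u(x)\big)\bmod Q,$$
with $\alpha_x$ uniform and $\varepsilon_x\sim\chi^{JK}$. It submits the constant 2. Then, for each bit position, it submits the classifier that predicts 1 where that bit of $\mathrm{Enc}(x)$ is set and 2 elsewhere. It pads with random classifiers.

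Subtracting the first count from the others reveals $\sum_iw(y_i)\mathrm{Enc}(x_i)$. The accumulated error in each coordinate is at most $nd<\Delta/2$, and $n\Delta+nd<Q/2$. So the analyst recovers exactly the sum $D=\sum_iw(y_i)u'(x_i)$ for every candidate $u'$.

In each block it scans the candidates, accepting each with probability $\min\{1,e^{\omega D-1}\}$. It defines $v$ on the block as the first accepted candidate, or the last candidate if none is accepted. It submits $f_v$.

*The test set and $v$ have nearly the same law in both experiments.* The features are distinct with probability $1-O(1/n)$. Given distinct features, the labels are independent and uniform in both experiments. Since $\nu\ge\ln^2n$, with probability $1-O(1/n)$ every block has at most $2\nu$ examples with $w\ne0$. Fix such a test set.

In the honest experiment, the restrictions of $v$ to the blocks are conditionally independent, with densities proportional to $e^{\omega D}$. Under this law $\omega D$ has mean at most $1/2$. By Hoeffding's inequality it exceeds 1 with probability at most $n^{-2}$.

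An accepted candidate has density proportional to $\min\{e,e^{\omega D}\}$, so its law is within $n^{-2}$ of the honest one. By symmetry of $D$, each candidate is accepted with probability at least $1/(2e)$. So every block accepts a candidate except with probability $1/n$. The total distance is $O(1/n)$.

*The other submissions look independent.* In the cheating experiment, $v$ can be computed from the test set and the candidates without $M$. By LWE and a hybrid argument over the rows of $M$, all ciphertexts can be replaced by independent uniform vectors. Their bits are then independent random classifiers, and the view is within $O(1/n)$ of the honest view. ∎

A little noise removes this obstacle. Take $m=2$ in the honest experiment. Given distinct features, and averaging over the random classifiers, the entries of the correctness table are independent. The second part of Theorem 5 then shows that, with $\sigma=Ck\sqrt\Lambda$, the interval has width $\tilde O(1/\sqrt n+k/n)$. It certifies the honest improvement whenever $k\le n/\mathrm{polylog}(n)$. We do not know the least noise at which some efficient auditor can do so.

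## References

- J. Acharya and A. T. Suresh. Optimal multiclass overfitting by sequence reconstruction from Hamming queries. arXiv:1908.03156, 2019.
- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
- V. Feldman, R. Frostig, and M. Hardt. The advantages of multiple classes for reducing overfitting from test set reuse. *ICML*, 2019.
- S. Goldwasser, M. P. Kim, V. Vaikuntanathan, and O. Zamir. Planting undetectable backdoors in machine learning models. *FOCS*, 2022.
- E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
- L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 1975.
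- C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, and M. Shenfeld. A new analysis of differential privacy's generalization guarantees. *ITCS*, 2020.
- H. Mania, J. Miller, L. Schmidt, M. Hardt, and B. Recht. Model similarity mitigates test set overuse. *NeurIPS*, 2019.
- C. Peikert, V. Vaikuntanathan, and B. Waters. A framework for efficient and composable oblivious transfer. *CRYPTO*, 2008.
- B. Recht, R. Roelofs, L. Schmidt, and V. Shankar. Do ImageNet classifiers generalize to ImageNet? *ICML*, 2019.
- O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 2009.
- R. Rogers, A. Roth, A. Smith, N. Srebro, O. Thakkar, and B. Woodworth. Guaranteed validity for empirical approaches to adaptive data analysis. *AISTATS*, 2020.
- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
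- M. Shenfeld and K. Ligett. Generalization in the face of adaptivity: a Bayesian perspective. *NeurIPS*, 2023.
- A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.
- X. Tian and J. Taylor. Selective inference with a randomized response. *Annals of Statistics*, 2018.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- Y.-X. Wang, J. Lei, and S. E. Fienberg. A minimax theory for adaptive data analysis. arXiv:1602.04287, 2016.
- A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 2018.

## Appendix A. Proof of Lemma 2

Put $\mu=\sqrt k/\sigma$ and $\epsilon=\mu\sqrt\Lambda$. By hypothesis, $\epsilon$ is at most a sufficiently small constant. Split the noise as $\sigma\xi=\zeta_0+\zeta_1+\zeta_2$, where the summands are independent with density $\gamma=\gamma_s$ and $s^2=\sigma^2/3$. Let $Z,Z'$ be two further samples from $P$, independent of the whole interaction.

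### A.1 Gaussian likelihood ratios

Let $v$ be a random vector such that $|v_t|\le2$ and $v_t$ is determined by the sample, $Z$, $Z'$, and the first $t-1$ answers. Conditioning round by round shows that $M=v\cdot\zeta_i/s^2$ satisfies
$$\mathbb Ee^{uM}\le e^{6u^2\mu^2}\qquad(u\in\mathbb R). \tag{5}$$
Consider $\ell=\gamma(\zeta_i-v)/\gamma(\zeta_i)=\exp(M-|v|^2/2s^2)$. From $|e^u-1|\le|u|e^{|u|}$, Cauchy–Schwarz, and (5),
$$(\mathbb E|\ell-1|^r)^{1/r}\le C\mu\sqrt r\qquad(2\le r\le\mu^{-2}). \tag{6}$$

Call a variable *close to one* if it satisfies (6). Conditional expectations preserve this property. Such a variable has bounded moments of each fixed order. By Markov's inequality with $r=20\Lambda$, it lies in $1\pm C\epsilon$ except with probability $\eta^2$.

### A.2 The two halves of the sample

Split $Z_2,\dots,Z_n$ into two halves of sizes $n_1,n_2$, with $n_i+1\ge n/2$. Let $V_i$ be $\zeta_i$ plus the sum of $F$ over half $i$, and let $p_i$ be its density for fixed $F$. Thus
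$$Y=F(Z_1)+\zeta_0+V_1+V_2,\qquad \pi_{n-1}=\gamma*p_1*p_2.$$
Define
$$\rho_i(z)=\frac{p_i(V_i-F(z))}{p_i(V_i)},\qquad\bar\rho_i=P\rho_i,\qquad I_i=\ln\frac{\gamma(0)}{p_i(V_i)}.$$
By Lemma 1(a),
$$\rho_i(Z)=\mathbb E\big[\gamma(\zeta_i-F(Z))/\gamma(\zeta_i)\mid Y,V_i,Z\big].$$
So $\rho_i(Z)$, $\rho_i(Z')$, and $\bar\rho_i$ are close to one.

Condition on all samples outside half $i$ and on the other two noise vectors. Then $V_i$ is the transcript of a deterministic analyst interacting with half $i$ at noise level $s$. By Lemma 1(b), $I_i\le Ck\Lambda$ except with probability $2\eta^2$.

Now fix $F$ and $V_i$. Consider $n_i+1$ independent samples, conditioned on their noisy sum being equal to $V_i$. Each has posterior density $\rho_i/\bar\rho_i$, and their joint posterior density is at most $e^{I_i}/\bar\rho_i$.

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Each of these is at least $P(\sqrt{\rho_i/\bar\rho_i}-1)^2$. Therefore
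$$P\big(\sqrt{\rho_i}-\sqrt{\bar\rho_i}\big)^2\le\frac{\bar\rho_i(I_i-\ln\bar\rho_i)}{n_i+1}\le\frac{2(\bar\rho_iI_i+1)}n. \tag{7}$$

### A.3 A product formula for the nonlinear part

Let $T_b\psi(y)=\psi(y-b)$. Put $b=F(z)$, $b'=F(z')$, and $d=b-b'$. We have
$$h(z)=\frac{T_b\pi_{n-1}(Y)}{\pi_n(Y)},\qquad \pi_n=\int T_{b'}\pi_{n-1}\,dP(z').$$
Hence
$$U^*(z):=\frac1{\pi_n(Y)}\int\big(T_b-T_{b'}+T_{b'}\partial_d\big)\pi_{n-1}(Y)\,dP(z')$$
differs from $U(z)$ by a quantity that does not depend on $z$. Since $PU=0$, we get $U=U^*-PU^*$. It suffices to bound the norms of $U^*$.

Let $N=\lceil\log_2(1/\eta)\rceil$, and let $\Delta$ be the unit forward difference. Newton's differentiation formula states that, for a smooth real function $\phi$ and some $u^*\in[0,N]$,
$$\phi'(0)=\sum_{j=1}^N\frac{(-1)^{j-1}}j\Delta^j\phi(0)+\frac{(-1)^N}{N+1}\phi^{(N+1)}(u^*).$$
Apply it to $\phi(u)=\gamma(y-b'-ud)$, and use $T_{b'}(T_d-1)^2=(T_b-T_{b'})^2T_{-b'}$. This gives
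$$\big(T_b-T_{b'}+T_{b'}\partial_d\big)\gamma=(T_b-T_{b'})^2\psi_0+\psi_1,$$
where
$$\psi_0=\sum_{j=2}^N\frac{(-1)^j}jT_{-b'}(T_d-1)^{j-2}\gamma,\qquad|\psi_1(y)|\le\sup_{0\le u\le N}|\phi^{(N+1)}(u)|.$$

Convolve with $p_1*p_2$, and move one factor $T_b-T_{b'}$ onto each $p_i$. By Lemma 1(a), the posterior law of $(Z_1,V_1,V_2)$ is
$$\pi_n(Y)^{-1}\,\gamma\big(Y-F(z_1)-v_1-v_2\big)\,p_1(v_1)\,p_2(v_2)\,dP(z_1)\,dv_1\,dv_2 .$$
Writing the convolutions as expectations under this law, with $z'=Z'$, yields
$$U^*(Z)=\mathbb E\big[D_1D_2G_0+G_1\mid Y,Z\big], \tag{8}$$
where
$$D_i=\rho_i(Z)-\rho_i(Z'),\qquad G_i=\frac{\psi_i(\zeta_0+F(Z_1))}{\gamma(\zeta_0)} .$$

### A.4 Bounding the factors

Both $G_0$ and $G_1$ are controlled by functions of the form
$$\Phi(u)=\frac{\gamma(\zeta_0-v-ud)}{\gamma(\zeta_0)}=\ell\,\exp\Big(uM-\frac{u\,d\cdot v}{s^2}-\frac{u^2|d|^2}{2s^2}\Big).$$
Here $v=-b'-F(Z_1)$ for $G_0$, and $v=b'-F(Z_1)$ for $G_1$. In both cases $\ell=\Phi(0)$ is close to one, and $M=d\cdot\zeta_0/s^2$ satisfies (5). Also $|d|^2/s^2\le3\mu^2$ and $|d\cdot v|/s^2\le6\mu^2$.

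For $1\le j\le N+1$, Cauchy's estimate on circles of radius $4j$ gives
$$|\Delta^j\Phi(0)|\le\sup_{0\le u\le j}|\Phi^{(j)}(u)|\le\ell\,4^{-j}e^{5j|M|+54j^2\mu^2}\le\ell\,3^{-j}e^{5j|M|}.$$
The last step holds because $(N+1)\mu^2\le C\epsilon^2$ is small. For the same reason, (5) shows that $e^{5j|M|}$ has $L^{24}$ norm at most $2(3/2)^j$, and that $e^{5|M|}\le3/2$ except with probability $2\eta^2$. Summing the geometric series gives
$$\mathbb EG_0^{12}\le C,\qquad\Pr(|G_0|>C)\le C\eta^2,\qquad\mathbb EG_1^2\le C4^{-N}\le C\eta^2 .$$

Let $\mathcal E$ be the event on which all of the following hold for $i=1,2$:

- $|G_0|\le C$ and $I_i\le Ck\Lambda$;
- $\rho_i(Z)$, $\rho_i(Z')$, and $\bar\rho_i$ lie in $1\pm C\epsilon$.

Then $\Pr(\mathcal E^c)\le C\eta^2$. On $\mathcal E$ we have both $|D_i|\le C\epsilon$ and $|D_i|\le3|\sqrt{\rho_i(Z)}-\sqrt{\rho_i(Z')}|$. Averaging over $Z,Z'$ alone and using (7),
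$$\mathbb E_{Z,Z'}[D_i^2\,\mathbb I_{\mathcal E}]\le Ck\Lambda/n .$$
It follows that
$$\mathbb E\big[|D_1D_2G_0|\,\mathbb I_{\mathcal E}\mid Y\big]\le\frac{Ck\Lambda}n,\qquad\mathbb E\big[(D_1D_2G_0)^2\,\mathbb I_{\mathcal E}\mid Y\big]\le\frac{C\epsilon^2k\Lambda}n .$$

Let $R_0^2=\mathbb E[(D_1D_2G_0\,\mathbb I_{\mathcal E^c}+G_1)^2\mid Y]$. Hölder's inequality gives $\mathbb ER_0^2\le C\Pr(\mathcal E^c)^{1/2}+C\eta^2\le C\eta$. Now (8) and Jensen's inequality prove the first two bounds of the lemma, with remainder $2R_0$.

For the third bound, observe that
$$h(Z)=\mathbb E\big[\gamma(\zeta_0-F(Z)+F(Z_1))/\gamma(\zeta_0)\mid Y,Z\big]$$
is close to one. On the event of Lemma 1(b), the entropy argument behind (7) gives $P(\sqrt h-1)^2\le Ck\Lambda/n$. Where $h\le2$, we have $|h-1|\le3|\sqrt h-1|$. By Cauchy–Schwarz, the remaining cases contribute at most $C\eta$ to $\mathbb E(h(Z)-1)^2$. So $\|h-1\|_2\le C\sqrt{k\Lambda/n}+R_1$, where $\mathbb ER_1^2\le C\eta$.

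Finally, $\|\theta\cdot F\|_2\le\|h-1\|_2+\|U\|_2$. Take $R=2R_0+R_1$. ∎

## Appendix B. Proof of Theorem 5

Put $\alpha=\sqrt{k\Lambda/n}$, $\epsilon=\sqrt{k\Lambda}/\sigma$, and $B=\sqrt{k/\lambda}$. Then $|\tilde F|\le B$ pointwise. By hypothesis, $\alpha B=k\sqrt\Lambda/\sigma$ is small and $\epsilon\alpha\le\sqrt{\Lambda/n}$.

### B.1 Validity

We may assume that $\alpha$ is at most a small constant. Otherwise $\sigma\sqrt\Lambda/n\ge c$, and the claim follows from $\Gamma_t,\hat\Gamma_t\ge\sqrt\lambda$ and $|e_t|\le1+\sigma|\xi_t|/n$.

Let $\hat W=\sqrt n\,\hat L^{-1}e$. Since $\sqrt n\,e=LW=\hat L\hat W$, it suffices to show that $|W_t|$ and $|\hat W_t|$ are at most $C\sqrt\Lambda$. Fix $t$, and restrict all vectors and matrices to the first $t$ rounds. Each statement below fails with probability at most $C\delta/n$, which permits a union bound over $t$.

**The population factor.** By (2), (4), and Lemma 2, $|W_t-S_t|\le C\sqrt\Lambda+\sqrt nR$. By Markov's inequality, $R\le1/n$. Lemma 3, applied given the past, now yields
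$$|W_t|+|S_t|\le C\sqrt\Lambda,\qquad\|U\|_2\le C\sqrt{\Lambda/n}. \tag{9}$$

**Clipping.** Let $\varphi$ be $\theta\cdot F$ clipped to $[-C\epsilon,C\epsilon]$. For an independent $Z\sim P$, the variable $\theta\cdot F(Z)$ is a conditional expectation of $\xi\cdot F(Z)/\sigma$. As in (5), it is subgaussian with variance proxy $k/\sigma^2$. So it is clipped with probability at most $\eta^2$, and $\mathbb E\|\theta\cdot F-\varphi\|_2^2\le C\eta$.

A sample point has posterior density $h$, and $\mathbb Eh(Z)^2\le C$. By Cauchy–Schwarz, it is clipped with probability at most $C\eta$. Hence we may assume that $\varphi=\theta\cdot F$ on the whole sample and that $\|\theta\cdot F-\varphi\|_2\le1/n$.

**The empirical covariance.** Bernstein's inequality under $P^n$, transferred to the posterior by Lemma 1(b), shows that any $e^{Ck}$ functions $\psi$ determined by the transcript simultaneously satisfy
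$$|(P_n-P)\psi|\le C\big(\alpha\|\psi\|_2+\alpha^2\|\psi\|_\infty\big).$$
Apply this to $u\cdot\tilde F$, $(u\cdot\tilde F)^2$, and $(u\cdot\tilde F)\varphi$, for $u$ in a $1/4$-net of the unit sphere. We obtain
$$|P_n\tilde F|\le C\alpha,\qquad\|(P_n-P)\tilde F\tilde F^\top\|_{\rm op}\le C\alpha B,\qquad|(P_n-P)(\tilde F\varphi)|\le C\epsilon\alpha .$$
Let
$$E=L^{-1}(\hat\Sigma-\Sigma)L^{-\top}=(P_n-P)\tilde F\tilde F^\top-(P_n\tilde F)(P_n\tilde F)^\top.$$
The three bounds and $|P_n\varphi|\le C\epsilon$ give
$$\|E\|_{\rm op}\le\tfrac12,\qquad|L^{-1}(\hat\Sigma-\Sigma)\theta|\le C\epsilon\alpha+1/n\le C\sqrt{\Lambda/n}. \tag{10}$$

**The empirical factor.** Rewrite (3) as $e=\hat L\hat L^\top\theta+r$, where $r=P(FU)-(\hat\Sigma-\Sigma)\theta$. By (2), (9), and (10), $|L^{-1}r|\le C\sqrt{\Lambda/n}$.

By (10), $\frac12LL^\top\preceq\hat L\hat L^\top\preceq\frac32LL^\top$. Hence $|\hat L^{-1}r|\le\sqrt2\,|L^{-1}r|$. Comparing the last diagonal entries of the inverse matrices gives $\hat L_{tt}\le\sqrt{3/2}\,L_{tt}$. Therefore
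$$|\hat W_t|\le\frac{\hat L_{tt}}{L_{tt}}|S_t|+\sqrt n\,|\hat L^{-1}r|\le C\sqrt\Lambda .$$

### B.2 Width for non-adaptive queries

Now $\tilde F$ is fixed. The matrices $\tilde F(Z_i)\tilde F(Z_i)^\top$ are independent, have norm at most $B^2$, and have second moment at most $B^2I$. The matrix Bernstein inequality (Tropp, 2012) bounds the deviation of their mean by $C(B\sqrt{\Lambda/n}+B^2\Lambda/n)\le C\epsilon$, except with probability $\delta$. The bounded differences inequality gives $|P_n\tilde F|\le C\epsilon$ with the same failure probability. Thus $\|E\|_{\rm op}\le C\epsilon\le1/(2\sqrt k)$.

Write $\hat L=LM$, where $M$ is the Cholesky factor of $I+E$. The off-diagonal part of row $s$ of $M$ is $M_{<s}^{-1}E_{<s,s}$, where $M_{<s}$ is the leading $(s-1)\times(s-1)$ block. Its Euclidean norm is at most $1/\sqrt k$, and $M_{ss}\le2$. So every row of $M$ has absolute sum at most 3, and $\hat\Gamma_t\le3\Gamma_t$. ∎
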